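# A Uniqueness Condition for Power Control With Heterogeneous Users: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper concerns the power allocation game on a parallel Gaussian interference channel in which each link maximizes either its rate or its energy efficiency. Stupia, Sanguinetti, Bacci and Vandendorpe proved that the Nash equilibrium is unique under two assumptions: an interference matrix is positive definite, and the users' preferred total powers depend on the power profile with a sufficiently small Lipschitz constant. Their proof rests on the theory of quasi-variational inequalities. We give a short direct proof of the full theorem. The difference of two best responses is trimmed until its entries sum to zero, which cancels the unknown water levels, and the Cauchy-Schwarz inequality completes the argument. The proof allows a larger Lipschitz constant than the original one. Under the same two assumptions, it also shows that simultaneous best responses converge to the equilibrium.

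## I. Introduction

Links that share a frequency band need not share an objective. A transmitter connected to the mains may seek the highest rate, while one running on a battery may seek the highest energy efficiency (EE). The first always spends its whole power budget. The second spends an amount that depends on the interference it receives, and this dependence is what complicates the study of the Nash equilibrium (NE).

The main theorem of Stupia, Sanguinetti, Bacci and Vandendorpe [1, Theorem 3] states that the NE is unique if the interference is weak and the preferred total powers vary slowly, both in a quantified sense. Our purpose is to prove it by elementary means.

### A. Related works

The case in which all users maximize their rates is well understood. Luo and Pang [2] wrote the equilibrium conditions as a linear complementarity problem. Scutari, Palomar and Barbarossa [3], [4] viewed waterfilling as a projection and obtained contractions in weighted block norms. They also observed that subchannels which a user never occupies can be left out of the interference bounds. The matrix $\mathbf B$ used below comes from the variational inequality analysis of Pang *et al.* [5]. An EE game with minimum-rate constraints is treated in [6].

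The proof in [1] first describes the best responses by fractional programming and converts the game into a quasi-variational inequality (QVI), using the optimality conditions of [7]. It then verifies the three hypotheses of a theorem of Nesterov and Scrimali [8]: strong monotonicity of the negative rate gradients (imported from [5]), their Lipschitz continuity, and a bound on projections onto the moving feasible sets. Wachsmuth [9] gave another derivation of the criterion of [8] for sets that move by translation. The sets in [1] move by dilation.

The closest work is that of Thiran, Stupia and Vandendorpe [10] on multi-antenna EE games. Besides a QVI analysis, it contains a contraction argument [10, Proposition 4], in which an intermediate projection separates the effect of a change in interference from that of a change in total power. Our estimate (12) has the same two terms, and the idea of separating them is theirs. However, the hypotheses of [10, Propositions 3 and 4] involve another interference matrix and can fail when those of [1] hold (see Remark 2).

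### B. Contributions

We prove [1, Theorem 3] without a QVI, multipliers, projections, or any monotonicity or Lipschitz estimate for the gradients. Two observations replace these tools.

- Shrinking the entries of one sign in the difference of two best responses gives a zero-sum vector. When the two responses are compared along this vector, their water levels cancel.
- A single number $m_k$ bounds the normalized noise on every subchannel that user $k$ occupies. After scaling by these numbers, the entries of $\mathbf B$ bound the interference in the ordinary Euclidean norm.

The first is a simple instance of the sign-compatible decompositions used in network flows [11]. The second builds on the removal of unused subchannels in [3], [4]. Uniqueness is proved from the definitions. For existence we quote the same classical theorem as [1]. The argument also gives a larger admissible Lipschitz constant and, under the hypotheses of Theorem 1, the convergence of simultaneous best responses.

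### C. Organization

Section II defines the game, and Section III states the key estimate. Section IV contains the uniqueness theorem, whose entire proof occupies Appendices A–C. Section V treats convergence and is not needed for the theorem. Section VI concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the all-one vector, and $\preceq$ for entrywise inequality. The smallest entry of a vector $\mathbf r$ is $\min\mathbf r$. A real square matrix is called positive definite if its symmetric part is. Logarithms are natural.

## II. The Nash Equilibrium Problem

There are $K$ users and $N$ subchannels. On subchannel $n$, the gain from transmitter $i$ to receiver $k$ is $H_{k,i}(n)$ and the noise variance at receiver $k$ is $\sigma_k^2(n)$. As the formulas of [1] require, $H_{k,k}(n)\ne0$ and $\sigma_k^2(n)>0$. User $k$ has a budget $P_k>0$ and chooses its powers in

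$$\mathcal P_k=\{\mathbf p_k\in\mathbb R_+^N:\ \mathbf 1^T\mathbf p_k\le P_k\}. \tag{1}$$

A profile is a point $\mathbf p=(\mathbf p_k,\mathbf p_{-k})$ of $\mathcal P=\prod_k\mathcal P_k$. Put

$$\xi_k(n)=\frac{\sigma_k^2(n)}{|H_{k,k}(n)|^2},\qquad D_{k,i}(n)=\frac{|H_{k,i}(n)|^2}{|H_{k,k}(n)|^2}, \tag{2}$$

and collect these numbers in the vector $\boldsymbol\xi_k$ and the diagonal matrix $\mathbf D_{k,i}$.

### A. Heterogeneous maximization

The rate and the EE of user $k$ are

$$R_k(\mathbf p)=\sum_{n=1}^N\log\left(1+\frac{p_k(n)}{\xi_k(n)+\sum_{i\ne k}D_{k,i}(n)p_i(n)}\right), \tag{3}$$

$$E_k(\mathbf p)=\frac{R_k(\mathbf p)}{\Psi_k+\mathbf 1^T\mathbf p_k}, \tag{4}$$

where $\Psi_k>0$ is the circuit power. In the game $\mathcal G$, the users are partitioned into two sets, either of which may be empty. Those in $\mathcal K_R$ have utility $u_k=R_k$, and those in $\mathcal K_E$ have utility $u_k=E_k$.

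The best response $\mathbf T_k(\mathbf p)$ is the maximizer of $u_k(\cdot,\mathbf p_{-k})$ on $\mathcal P_k$. A profile $\mathbf p$ is an NE if $\mathbf p_k=\mathbf T_k(\mathbf p)$ for every $k$.

For $k\in\mathcal K_E$, let $\mathbf y_k(\mathbf p)$ be the maximizer of $E_k(\cdot,\mathbf p_{-k})$ on all of $\mathbb R_+^N$. The preferred total powers are

$$[\boldsymbol\Omega(\mathbf p)]_k=\begin{cases}P_k&\text{if }k\in\mathcal K_R\\ \mathbf 1^T\mathbf y_k(\mathbf p)&\text{if }k\in\mathcal K_E.\end{cases} \tag{5}$$

This is the mapping of [1, Eq. (38)], where $\mathbf 1^T\mathbf y_k(\mathbf p)$ is written $1/t_k^\star(\mathbf p_{-k})-\Psi_k$ (see [1, Remark 2]).

### B. Best responses

Define

$$\tilde\varsigma_k(n)=\xi_k(n)+\sum_{i=1}^KD_{k,i}(n)P_i,\qquad m_k=\min_n\tilde\varsigma_k(n). \tag{6}$$

The next statement is the familiar waterfilling description of a best response, together with the fact that the water level is at most $m_k$.

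**Proposition 1.** *Each $u_k$ is strictly quasiconcave in $\mathbf p_k$, and the maximizers $\mathbf T_k(\mathbf p)$ and $\mathbf y_k(\mathbf p)$ exist and are unique. For $\mathbf p\in\mathcal P$, let*

$$\mathbf a=\mathbf T_k(\mathbf p),\qquad \mathbf r=\mathbf a+\boldsymbol\xi_k+\sum_{i\ne k}\mathbf D_{k,i}\mathbf p_i. \tag{7}$$

*Then*

$$\mathbf 1^T\mathbf a=\min\{P_k,[\boldsymbol\Omega(\mathbf p)]_k\}, \tag{8}$$

$$a(n)>0\quad\Longrightarrow\quad \xi_k(n)\le r(n)=\min\mathbf r\le m_k. \tag{9}$$

*Proof:* Appendix A derives these facts from the definitions. ∎

## III. Sensitivity of the Best Responses

For $i\ne k$, set

$$b_{k,i}=\max_n\frac{D_{k,i}(n)\,\tilde\varsigma_i(n)}{\xi_k(n)}=\max_n\left\{\frac{|H_{k,i}(n)|^2}{|H_{i,i}(n)|^2}\cdot\frac{\sigma_i^2(n)+\sum_\ell|H_{i,\ell}(n)|^2P_\ell}{\sigma_k^2(n)}\right\}. \tag{10}$$

To a pair of profiles $\mathbf p,\mathbf p'\in\mathcal P$ we attach the vectors $\mathbf x,\mathbf s\in\mathbb R_+^K$ with entries

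$$x_k=\frac{\|\mathbf p_k-\mathbf p_k'\|}{m_k},\qquad s_k=\frac{\big|[\boldsymbol\Omega(\mathbf p)]_k-[\boldsymbol\Omega(\mathbf p')]_k\big|}{m_k}. \tag{11}$$

**Proposition 2.** *For all $\mathbf p,\mathbf p'\in\mathcal P$ and every $k$,*

$$\frac{\|\mathbf T_k(\mathbf p)-\mathbf T_k(\mathbf p')\|}{m_k}\le\sum_{i\ne k}b_{k,i}x_i+s_k. \tag{12}$$

*Proof:* See Appendix B, where the difference of the two responses is split into a zero-sum part, controlled by (9), and a part of constant sign, controlled by (8). ∎

## IV. Analysis of the Nash Equilibria

Existence requires no assumption on the interference.

**Proposition 3.** *The game $\mathcal G$ has at least one NE.*

*Proof:* By the Debreu-Glicksberg-Fan theorem [12, Theorem 1.2], a game with finitely many players has a pure NE if the strategy sets are nonempty compact convex subsets of Euclidean spaces and each utility is continuous in the profile and quasiconcave in the player's own strategy. These properties hold by (1), (3), (4) and Proposition 1. ∎

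We can now state the theorem of [1], followed by the improvement that our proof provides.

**Theorem 1** (Uniqueness conditions). *Define the $K\times K$ matrices*

$$[\mathbf A]_{k,i}=\max_n\frac{|H_{k,i}(n)|^2|H_{k,k}(n)|^2}{\sigma_k^4(n)},\qquad [\mathbf B]_{k,i}=\begin{cases}1&\text{if }i=k\\-b_{k,i}&\text{if }i\ne k.\end{cases} \tag{13}$$

*The game $\mathcal G$ has exactly one NE if both of the following hold.*

- *$\mathbf B$ is positive definite, that is, the smallest eigenvalue $\lambda$ of $(\mathbf B+\mathbf B^T)/2$ is positive.*
- *For some $\delta$ with $0\le\delta<1/\Gamma$,*

$$\|\boldsymbol\Omega(\mathbf p)-\boldsymbol\Omega(\mathbf p')\|\le\delta\|\mathbf p-\mathbf p'\|\qquad\forall\,\mathbf p,\mathbf p'\in\mathcal P, \tag{14}$$

*where*

$$\Gamma=\frac{\|\mathbf A\|}{\lambda}\max_{k,n}\tilde\varsigma_k(n)^2. \tag{15}$$

*Moreover, the requirement $\delta<1/\Gamma$ can be relaxed to*

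$$\delta<\frac{\lambda}{\eta},\qquad\text{where}\quad\eta=\frac{\max_km_k}{\min_km_k}. \tag{16}$$

*Proof:* See Appendix C. For two equilibria, (12) reads $\mathbf B\mathbf x\preceq\mathbf s$, and it suffices to multiply this inequality by $\mathbf x^T$. ∎

**Remark 1.** *In [1], $\|\mathbf A\|$ is a Lipschitz constant of the rate gradients. Here $\mathbf A$ appears only in checking that the original hypothesis implies (16). When all the $m_k$ are equal, (16) is simply $\delta<\lambda$.*

**Remark 2.** *For parallel channels, Propositions 3 and 4 of [10] both require a spectral radius below one for the matrix $\mathbf S$ with zero diagonal and off-diagonal entries $\max_nD_{k,i}(n)$. The experiments in [10] show that this holds more often than positive definiteness of $\mathbf B$. Nevertheless, it does not follow from the hypotheses of [1], despite the comparison in [10, footnote 7].*

*Take two EE users with $N=2$, $\sigma_k^2(n)=\Psi_k=1$ and $P_k=2$. Listing gains by subchannel, let*

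$$|H_{1,1}|^2=(1,\tfrac18),\quad|H_{1,2}|^2=(0,\tfrac14),\quad|H_{2,2}|^2=(\tfrac18,1),\quad|H_{2,1}|^2=(\tfrac14,0).$$

*Then $b_{1,2}=b_{2,1}=3/4$, so $\lambda=1/4$. For every $\mathbf p_2$,*

$$R_1\le\log(1+p_1(1))+\frac{p_1(2)}8\le\frac{1+p_1(1)+p_1(2)}{e},$$

*with equality throughout at $\mathbf p_1=(e-1,0)$. By symmetry, both entries of $\boldsymbol\Omega$ are identically $e-1$, and Theorem 1 applies with $\delta=0$. Yet $\mathbf S$ is symmetric with spectral radius $2$.*

## V. An Iterative Algorithm to Solve $\mathcal G$

A user can compute its best response from its own parameters and the interference plus noise that it measures. Repeating this computation is therefore a distributed algorithm.

**Proposition 4.** *Assume that $\mathbf B$ is positive definite and that (14) holds with $0\le\delta<\lambda/\eta$. For every $\mathbf p^{(0)}\in\mathcal P$, the simultaneous updates $\mathbf p_k^{(j+1)}=\mathbf T_k(\mathbf p^{(j)})$, $k=1,\dots,K$, converge to the NE.*

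*Proof:* Appendix D repeats the uniqueness argument with the errors accumulated over time. ∎

**Remark 3.** *The convergence proof for the distributed scheme of [1, Algorithm 3] uses a co-coercivity property, which is conjectured there to follow from the uniqueness conditions. Proposition 4 concerns a different iteration and does not settle that conjecture. Asynchronous best responses are treated in [10], under the hypotheses of that paper.*

## VI. Conclusion

The uniqueness theorem of [1] follows from one inequality for a single user's best response and one quadratic form. Only two features of a best response enter that inequality: it maximizes the rate for the power that it spends, and that power is given by (8). As in [1], the Lipschitz bound (14) remains a hypothesis to be checked for the network at hand.

## Appendix A: Proof of Proposition 1

Fix $k$ and $\mathbf p_{-k}$, and regard $R_k$ and $E_k$ as functions on $\mathbb R_+^N$. The rate is strictly concave. Given $\mathbf v\ne\mathbf v'$, let $\nu=\min\{E_k(\mathbf v),E_k(\mathbf v')\}$. The function $\mathbf z\mapsto R_k(\mathbf z)-\nu(\Psi_k+\mathbf 1^T\mathbf z)$ is strictly concave and nonnegative at $\mathbf v$ and $\mathbf v'$. It is therefore positive between them, which means that

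$$E_k>\min\{E_k(\mathbf v),E_k(\mathbf v')\}\quad\text{on the open segment from }\mathbf v\text{ to }\mathbf v'. \tag{17}$$

Both utilities are thus strictly quasiconcave, so their maximizers on convex sets are unique. The maximizers in question exist because $\mathcal P_k$ is compact and $E_k$ is continuous, nonnegative and tends to zero at infinity.

For $k\in\mathcal K_R$, (8) holds because the rate is strictly increasing. Let $k\in\mathcal K_E$. If $\mathbf 1^T\mathbf y_k\le P_k$, then $\mathbf a=\mathbf y_k$. If $\mathbf 1^T\mathbf y_k>P_k$, then $\mathbf 1^T\mathbf a=P_k$, since otherwise a small step from $\mathbf a$ towards $\mathbf y_k$ would be feasible and would increase $E_k$ by (17). This proves (8).

The $n$th partial derivative of $R_k$ at $\mathbf a$ is $1/r(n)$. If $a(n)>0$ and $r(n)>r(n')$, moving a little power from $n$ to $n'$ raises the rate at the same total power, and hence raises either utility. So $a(n)>0$ forces $r(n)=\min\mathbf r$. Since $\xi_k(n')\le r(n')\le\tilde\varsigma_k(n')$ for all $n'$, (9) follows.

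## Appendix B: Proof of Proposition 2

Let $\mathbf a,\mathbf r$ and $\mathbf a',\mathbf r'$ be given by (7) for $\mathbf p$ and $\mathbf p'$, and put $\mathbf d=\mathbf a-\mathbf a'$. By symmetry we may assume $\mathbf 1^T\mathbf d\ge0$.

Multiply the positive entries of $\mathbf d$ by a common factor in $[0,1]$, chosen so that the resulting vector $\mathbf h$ has $\mathbf 1^T\mathbf h=0$. Then $\|\mathbf h\|^2\le\mathbf h^T\mathbf d$. The vector $\mathbf d-\mathbf h$ is nonnegative, so (8) gives

$$\|\mathbf d-\mathbf h\|\le\mathbf 1^T(\mathbf d-\mathbf h)=\mathbf 1^T\mathbf d\le m_ks_k. \tag{18}$$

Let $c=\min\mathbf r-\min\mathbf r'$. If $h(n)>0$, then $a(n)>0$, and (9) gives $r(n)-r'(n)\le c$. If $h(n)<0$, then $a'(n)>0$, and (9) gives $r(n)-r'(n)\ge c$. Hence

$$\mathbf h^T(\mathbf r-\mathbf r')\le c\,\mathbf 1^T\mathbf h=0. \tag{19}$$

In both cases (9) also gives $\xi_k(n)\le m_k$. By (10), for $i\ne k$,

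$$D_{k,i}(n)\le b_{k,i}\frac{\xi_k(n)}{\tilde\varsigma_i(n)}\le b_{k,i}\frac{m_k}{m_i}\qquad\text{whenever }h(n)\ne0. \tag{20}$$

Substitute $\mathbf r-\mathbf r'=\mathbf d+\sum_{i\ne k}\mathbf D_{k,i}(\mathbf p_i-\mathbf p_i')$ in (19). By (20) and the Cauchy-Schwarz inequality,

$$\|\mathbf h\|^2\le\mathbf h^T\mathbf d\le-\sum_{i\ne k}\mathbf h^T\mathbf D_{k,i}(\mathbf p_i-\mathbf p_i')\le\|\mathbf h\|\,m_k\sum_{i\ne k}b_{k,i}x_i.$$

Thus $\|\mathbf h\|\le m_k\sum_{i\ne k}b_{k,i}x_i$. Adding (18) proves (12).

## Appendix C: Proof of Theorem 1

An NE exists by Proposition 3. Assume (14) and (16). For any two profiles, (11) and (14) give

$$\|\mathbf s\|\le\frac{\delta\|\mathbf p-\mathbf p'\|}{\min_km_k}\le\delta\eta\|\mathbf x\|. \tag{21}$$

If both profiles are equilibria, the left side of (12) is $x_k$, so $\mathbf B\mathbf x\preceq\mathbf s$. Since $\mathbf x$ is nonnegative,

$$\lambda\|\mathbf x\|^2\le\mathbf x^T\mathbf B\mathbf x\le\mathbf x^T\mathbf s\le\delta\eta\|\mathbf x\|^2. \tag{22}$$

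As $\delta\eta<\lambda$, we get $\mathbf x=\mathbf 0$, that is, $\mathbf p=\mathbf p'$.

It remains to check that $\delta<1/\Gamma$ implies (16). For every $k$ we have $\|\mathbf A\|\ge[\mathbf A]_{k,k}=\max_n\xi_k(n)^{-2}>m_k^{-2}$. Also $\max_{k,n}\tilde\varsigma_k(n)\ge\max_km_k$. Therefore $\lambda\Gamma>\eta^2\ge\eta$, and $1/\Gamma<\lambda/\eta$.

## Appendix D: Proof of Proposition 4

Let $\mathbf p^\star$ be the NE, and let $\mathbf x^{(j)},\mathbf s^{(j)}$ be the vectors (11) for the pair $\mathbf p^{(j)},\mathbf p^\star$. By (12),

$$x_k^{(j+1)}\le\sum_{i\ne k}b_{k,i}x_i^{(j)}+s_k^{(j)}.$$

Fix $J$, and let $\bar x_k$ and $\bar s_k$ be the Euclidean norms of $(x_k^{(j)})_{j=0}^J$ and $(s_k^{(j)})_{j=0}^J$. The triangle inequality gives

$$\bar x_k\le x_k^{(0)}+\sum_{i\ne k}b_{k,i}\bar x_i+\bar s_k,$$

that is, $\mathbf B\bar{\mathbf x}\preceq\mathbf x^{(0)}+\bar{\mathbf s}$. Squaring (21) and summing over $j$ gives $\|\bar{\mathbf s}\|\le\delta\eta\|\bar{\mathbf x}\|$. Multiplying by $\bar{\mathbf x}^T$ as in (22), we obtain $(\lambda-\delta\eta)\|\bar{\mathbf x}\|\le\|\mathbf x^{(0)}\|$. Hence

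$$\sum_{j=0}^J\|\mathbf x^{(j)}\|^2=\|\bar{\mathbf x}\|^2\le\frac{\|\mathbf x^{(0)}\|^2}{(\lambda-\delta\eta)^2}.$$

The bound does not depend on $J$, so $\mathbf x^{(j)}\to\mathbf 0$.
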